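\documentclass[final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\OPT}{\ensuremath{\mathrm{OPT}}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\sR}{s^{\mathrm R}}
\newcommand{\sI}{s^{\mathrm I}}

\begin{document}
\begin{frontmatter}

\title{Complex-demand Scheduling without Convex or Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the complex-demand scheduling problem, each user offers several alternative
complex-valued demands over $m$ time slots. We must serve at most one demand
per user and maximize the total utility, while the magnitude of the load in
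every slot stays within a given capacity. Khonji, Karapetyan, Elbassioni and
Chau proved that the problem has a PTAS when $m$ is constant and all demands
lie in the first quadrant. Their proof solves a convex relaxation, passes to a
linear program, and rounds a basic solution. We give a short, self-contained
proof that consists of one exchange argument and the textbook knapsack dynamic
program. For constant $m$, the same dynamic program also yields their
bi-criteria FPTAS for demands with arguments in $[0,\frac{\pi}{2}+\theta]$,
where $0\le\theta<\frac{\pi}{2}$ and $\tan\theta$ is polynomially bounded.
\end{abstract}

\begin{keyword}
Approximation Schemes, Scheduling, Smart Grid, Knapsack, Dynamic Programming
\end{keyword}

\end{frontmatter}

\section{Introduction}

When a power grid cannot meet all requests, its operator has to decide which
loads to serve and when. In an alternating current system a load is a complex
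number, made up of active and reactive power, and the supply limits the
magnitude of the sum of the loads. Scheduling over $m$ time slots is therefore a
knapsack problem with $m$ quadratic constraints. Khonji, Karapetyan, Elbassioni
and Chau~\cite{KKEC} call it the complex-demand scheduling problem ($m$-CSP).
Their main theorem~\cite[Theorem~1]{KKEC} gives a polynomial-time approximation
scheme (PTAS) when $m$ is constant and the demands lie in the first quadrant.

The natural way to attack such a problem is to round the demands to a grid and
run a dynamic program. The obstacle is that the rounding error may push the load
over the capacity. With linear constraints, one can deal with this by fitting
the grid to the capacity left in each coordinate. A disc, however, has no
separate capacities for active and reactive power. The earlier proofs first
produce linear constraints, either from a polygon inside the disc~\cite{CEK} or
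from the solution of a convex program~\cite{EN17,KKEC}.

We show that this step can be omitted. Set aside the few most valuable demands
of an optimal solution. Among the others, discard a largest one in each of the
$2m$ real coordinates, and \emph{use the discarded load, divided by the number
of users, as the grid step}. The remaining demands are at most the discarded
load, so the dynamic program has polynomial size. The total rounding error is
also at most the discarded load, so we find a solution whose load is, in every
coordinate, at most that of the optimum. Such a solution is feasible.

This proves the theorem of~\cite{KKEC} in full, by a different algorithm. There
is no relaxation to solve, no fractional solution to round, and no approximation
of the disc. For $N$ demands and accuracy $\epsilon$, the algorithm takes
$N^{2m/\epsilon+O(m)}$ operations. One more paragraph recovers the other result
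of~\cite{KKEC} for constant $m$: a bi-criteria FPTAS for arguments in
$[0,\frac\pi2+\theta]$, where $\theta<\frac\pi2$ and $\tan\theta$ is
polynomially bounded. Here we do not need their assumption that the demands of
each user share a quadrant. We do not revisit their results for non-constant $m$
or their greedy algorithm.

Sec.~\ref{sec:related} reviews earlier work and identifies the ideas we borrow.
Sec.~\ref{sec:model} fixes the notation. The two schemes are in
Sec.~\ref{sec:const}, and Sec.~\ref{sec:mixed} extends the PTAS to demands that
may be served in part. Sec.~\ref{sec:concl} concludes.

\section{Related work}\label{sec:related}

The case of one time slot is the complex-demand knapsack problem. For demands in
the first quadrant, Yu and Chau~\cite{YC} gave a $\frac12$-approximation, and an
FPTAS is impossible unless P${}={}$NP~\cite{W,YC}. Chau, Elbassioni and
Khonji~\cite{CEK} obtained a PTAS by guessing the large demands, replacing the
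rest of the disc by a polygon, and calling a PTAS for multidimensional knapsack.
They also gave a bi-criteria FPTAS for arguments bounded away from $\pi$.
Elbassioni and Nguyen~\cite{EN17} used convex programming to treat a constant
number of quadratic constraints of constant cp-rank; see~\cite{NE21} for further
low-rank programs. The PTAS of~\cite{KKEC} combines the method of~\cite{EN17}
with a bound of Patt-Shamir and Rawitz~\cite{PR} on the number of fractional
entries of a basic solution. The monograph~\cite{book} surveys the area.

Our tools come from knapsack problems with linear constraints. Guessing the most
valuable items is classical (see, e.g.,~\cite{FC}). So is rounding followed by
dynamic programming~\cite{IK,PY}, of which Lemma~\ref{lem:list} is a routine
instance. The closest precedent is the PTAS of Dobzinski and Nisan~\cite{DN} for
multi-unit auctions. They fix the most valuable bidders, remove the largest of
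the other allocations, and let the freed space pay for rounding. Our exchange
argument is adapted from theirs. It was extended to several dimensions by
Krysta, Telelis and Ventre~\cite{KTV}, and that extension is the subroutine
applied to the polygon in~\cite{CEK}. Grandoni and Zenklusen~\cite{GZ}, and
recently Bringmann, Kulik and W\k{e}grzycki~\cite{BKW}, also discard items to
create slack in linear budgets, by a greedy argument and by an LP argument
respectively.

These arguments measure the grid step or the slack against a residual capacity
vector. Our contribution is to take the step from the discarded demands
themselves, and to compare the resulting load with that of the optimum. With
this change the exchange argument applies to $m$-CSP directly.

\section{Problem Definitions and Notations}\label{sec:model}

\subsection{The Scheduling Problem}

There are $n$ users and a set $\cT\triangleq\{1,\dots,m\}$ of time slots with
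capacities $C_t\ge0$. User $k$ has a nonempty set $D_k$ of demands. These sets
are disjoint, their union is $\cI$, and $N\triangleq|\cI|\ge n$. A demand
$e\in\cI$ has a utility $u_e\ge0$ and draws power
$s_e(t)=\sR_e(t)+\mathbf i\,\sI_e(t)$ in slot $t$. We put $s_e(t)=0$ outside the
time interval of $e$. Capacities, utilities, and real and imaginary parts are
rational.

A \emph{schedule} is a set $X\subseteq\cI$ with at most one demand from each
$D_k$; in particular $|X|\le n$. The problem is
\begin{align}
(m\text{-CSP})\qquad&\max_{X\text{ a schedule}}\ u(X)\triangleq\sum_{e\in X}u_e\notag\\
\text{subject to}\qquad&\Big|\sum_{e\in X}s_e(t)\Big|\le C_t
\qquad\text{for all }t\in\cT.\label{eq:cap}
\end{align}
A schedule satisfying Cons.~\eqref{eq:cap} is \emph{feasible}. We write $X^*$
for an optimal schedule and $\OPT\triangleq u(X^*)$. As in~\cite{KKEC},
$m$-CSP$[0,\phi]$ is the case in which every nonzero $s_e(t)$ has its argument
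in $[0,\phi]$.

Let $d\triangleq2m$. The \emph{load} of a demand $e$ and of a set $X$ are the
vectors
\[
v_e\triangleq\big(\sR_e(1),\sI_e(1),\dots,\sR_e(m),\sI_e(m)\big)\in\mathbb Q^d,
\qquad v(X)\triangleq\sum_{e\in X}v_e,
\]
with coordinates $v_{e,i}$ and $v_i(X)$. Vectors are compared coordinatewise.
In $m$-CSP$[0,\frac\pi2]$ all loads are nonnegative, and $x^2+y^2$ is
nondecreasing in $x,y\ge0$. Hence, in that case, any two schedules $X,X'$ satisfy
\begin{equation}\label{eq:mono}
X\text{ is feasible and }v(X')\le v(X)\quad\Longrightarrow\quad X'\text{ is feasible}.
\end{equation}

\subsection{Approximation Guarantees}

\begin{definition}
A schedule $X$ is an \emph{$(\alpha,\beta)$-approximation} if
$u(X)\ge\alpha\,\OPT$ and $X$ satisfies Cons.~\eqref{eq:cap} with $\beta C_t$ in
place of $C_t$.
\end{definition}

Throughout, $\epsilon\in(0,1)$ is rational. A PTAS finds a
$(1-\epsilon,1)$-approximation in polynomial time for each fixed $\epsilon$. A
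bi-criteria FPTAS finds a $(1,1+\epsilon)$-approximation in time polynomial in
the input size and $1/\epsilon$.

\section{$m$-CSP with a Fixed Number of Time Slots}\label{sec:const}

\subsection{PTAS for $m$-CSP$[0,\frac\pi2]$}\label{sec:ptas}

Algorithm~\ref{alg:ptas} guesses two small sets: the demands $H$ to be served,
and the demands $B$ whose load determines the grid. It then tries to complete
$H$ by each schedule on a short list. The list is built by
Algorithm~\ref{alg:list}, which rounds coordinate $i$ to multiples of $b_i/q$
and keeps one best schedule for each rounded total.

\begin{algorithm}[!htb]
\caption{\textsc{Exchange-PTAS}}\label{alg:ptas}
\begin{algorithmic}[1]
\Require An instance of $m$-CSP$[0,\frac\pi2]$; accuracy $\epsilon$
\Ensure A $(1-\epsilon,1)$-approximation $\widehat X$
\State $h\gets\lceil d/\epsilon\rceil$; $\widehat X\gets\varnothing$
\For{each schedule $H$ with $|H|\le h$ and each $B\subseteq\cI$ with $|B|\le d$}
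  \State $E\gets\{e\in\cI: v_e\le v(B)\text{ and the user of $e$ has no demand in }H\}$
  \For{each $Y\in\textsc{List}[E,v(B),n]$}
    \State \textbf{if} $H\cup Y$ is feasible and $u(H\cup Y)>u(\widehat X)$
           \textbf{then} $\widehat X\gets H\cup Y$\label{step:test}
  \EndFor
\EndFor
\State \Return $\widehat X$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!htb]
\caption{\textsc{List}$[E,b,q]$}\label{alg:list}
\begin{algorithmic}[1]
\Require $b\in\mathbb Q^d_{\ge0}$; $E\subseteq\cI$ with $-b\le v_e\le b$ for all
$e\in E$; an integer $q\ge1$
\Ensure A list $\cL$ of schedules contained in $E$
\State For $e\in E$ and $i\le d$, let $z_{e,i}\gets\lfloor q\,v_{e,i}/b_i\rfloor$
       if $b_i>0$, and $z_{e,i}\gets0$ otherwise
\State $\cL\gets\{\varnothing\}$
\For{$k=1,\dots,n$}
  \State $\cL\gets\cL\cup\{Y\cup\{e\}:Y\in\cL,\ e\in D_k\cap E\}$\label{step:extend}
  \State For each value of $z(Y)\triangleq\sum_{e\in Y}z_e$, keep only one
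         $Y\in\cL$, of largest utility\label{step:prune}
\EndFor
\State \Return $\cL$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ptas}
Algorithm~\ref{alg:ptas} returns a $(1-\epsilon,1)$-approximation for
$m$-CSP$[0,\frac\pi2]$, using $N^{2m/\epsilon+O(m)}$ operations on numbers of
polynomial length. In particular, it is a PTAS for every constant $m$.
\end{theorem}

\begin{proof}
The output is feasible by the test in Step~\ref{step:test}. To bound its
utility, partition $X^*$ into three sets:
\begin{itemize}
\item $H$ consists of $h$ demands of largest utility in $X^*$
      (all of $X^*$ if $|X^*|\le h$);
\item $B$ is formed by choosing, for each coordinate $i$, a demand
      $e\in X^*\setminus H$ with largest $v_{e,i}$
      ($B=\varnothing$ if $H=X^*$);
\item $R\triangleq X^*\setminus(H\cup B)$.
\end{itemize}
The set $B$ has at most $d$ members, each of utility at most $u(H)/h$. Thus
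$u(B)\le\epsilon\,\OPT$.

Consider the iteration for this pair $(H,B)$. Since loads are nonnegative, the
choice of $B$ gives $v_e\le v(B)$ for all $e\in R$. Also, $R$ and $H$ have no
user in common, so $R\subseteq E$. By Lemma~\ref{lem:list} below, with $b=v(B)$
and $q=n$, the list contains a schedule $Y\subseteq E$ with
\[
u(Y)\ge u(R)\qquad\text{and}\qquad v(Y)\le v(R)+v(B).
\]
By the definition of $E$, the union $H\cup Y$ is disjoint and is a schedule.
Therefore
\begin{align*}
v(H\cup Y)&\le v(H)+v(R)+v(B)=v(X^*),\\
u(H\cup Y)&\ge u(H)+u(R)=\OPT-u(B)\ge(1-\epsilon)\,\OPT.
\end{align*}
By~\eqref{eq:mono}, $H\cup Y$ is feasible, and so
$u(\widehat X)\ge(1-\epsilon)\,\OPT$.

There are $O(N^{h+d})$ pairs $(H,B)$, and by Lemma~\ref{lem:list} each is
processed in $N^{O(d)}$ operations. The algorithm handles only sums of input
numbers, squares of such sums, and the quotients defining $z$, all of which have
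polynomial length.
\end{proof}

\begin{lemma}\label{lem:list}
Let $b\in\mathbb Q^d_{\ge0}$, let $q\ge1$ be an integer, and let $E\subseteq\cI$
satisfy $-b\le v_e\le b$ for all $e\in E$. Algorithm~\ref{alg:list} returns at
most $(2nq+1)^d$ schedules contained in $E$, in $N(2nq+1)^{O(d)}$ operations.
For every schedule $R\subseteq E$, one of them, $Y$, satisfies
\[
u(Y)\ge u(R)\qquad\text{and}\qquad
|v_i(Y)-v_i(R)|\le\frac nq\,b_i\quad\text{for all }i.
\]
\end{lemma}

\begin{proof}
After round $k$, the members of $\cL$ are schedules contained in
$E_k\triangleq E\cap(D_1\cup\dots\cup D_k)$. Since $|z_{e,i}|\le q$, every such
schedule has $z(Y)\in\{-nq,\dots,nq\}^d$. Hence at most $(2nq+1)^d$ schedules
survive each round, which gives the bounds on size and time.

We claim that after round $k$, every schedule $R\subseteq E_k$ has a
\emph{representative}, that is, some $Y\in\cL$ with $z(Y)=z(R)$ and
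$u(Y)\ge u(R)$. This is clear for $k=0$. For $k\ge1$, let $Y'$ represent
$R\setminus D_k$ after round $k-1$. Then $Y'\cup(R\cap D_k)$ is in $\cL$ after
Step~\ref{step:extend} and represents $R$. Step~\ref{step:prune} keeps a
schedule with the same $z$ and at least the same utility. This proves the claim.

Finally, let $Y$ represent $R$ after round $n$. For $e\in E$ we have
$0\le v_{e,i}-\frac{b_i}{q}z_{e,i}\le\frac{b_i}{q}$; if $b_i=0$, all these terms
vanish. A schedule has at most $n$ demands, so $v_i(Y)$ and $v_i(R)$ both lie in
the interval of length $\frac nq b_i$ that starts at
$\frac{b_i}{q}z_i(Y)=\frac{b_i}{q}z_i(R)$.
\end{proof}

\begin{remark}
The proof uses Cons.~\eqref{eq:cap} only through~\eqref{eq:mono} and the test in
Step~\ref{step:test}. For nonnegative loads in constant dimension $d$, it
therefore applies to any nonempty downward-closed feasible region of
$\mathbb R^d_{\ge0}$ with a polynomial-time membership test, convex or not.
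\end{remark}

\subsection{Bi-criteria FPTAS for $m$-CSP$[0,\phi]$ with $\phi<\pi$}

Now let the largest argument of a demand be any $\phi<\pi$. Put
$\theta\triangleq\max\{\phi-\frac\pi2,0\}$ and $\tau\triangleq\tan\theta$.
Equivalently, $\tau$ is the least nonnegative number with
$\sR_e(t)+\tau\sI_e(t)\ge0$ for all $e$ and $t$, so it is rational and can be
read off the input.

A single list suffices. Set both coordinates of $b$ that belong to slot $t$
equal to $(1+\tau)C_t$, and let
\[
E\triangleq\{e\in\cI:-b\le v_e\le b\},\qquad
q\triangleq\lceil2n(1+\tau)/\epsilon\rceil.
\]
Among the schedules in \textsc{List}$[E,b,q]$ that respect the capacities
$(1+\epsilon)C_t$, return one of largest utility.

\begin{theorem}\label{thm:fptas}
For $\phi<\pi$, this algorithm returns a $(1,1+\epsilon)$-approximation for
$m$-CSP$[0,\phi]$. For constant $m$, its running time is polynomial in the input
size, $1/\epsilon$ and $\tan\theta$. It is thus a bi-criteria FPTAS when $m$ is
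constant and $\tan\theta$ is polynomially bounded.
\end{theorem}

\begin{proof}
Fix a slot $t$. The numbers $\sI_e(t)$ and $\sR_e(t)+\tau\sI_e(t)$ are
nonnegative, and their sums over $e\in X^*$ are at most $C_t$ and $(1+\tau)C_t$
respectively. Hence each $e\in X^*$ has $0\le\sI_e(t)\le C_t$ and
$-\tau C_t\le\sR_e(t)\le(1+\tau)C_t$. This shows that $X^*\subseteq E$.

Lemma~\ref{lem:list} with $R=X^*$ gives a listed schedule $Y$ with
$u(Y)\ge\OPT$. In slot $t$, its real and imaginary totals each differ from those
of $X^*$ by at most $\frac nq(1+\tau)C_t\le\frac\epsilon2C_t$. By the triangle
inequality, $|\sum_{e\in Y}s_e(t)|\le(1+\epsilon)C_t$. The running time also
follows from Lemma~\ref{lem:list}.
\end{proof}

\section{Extension to Elastic Demands}\label{sec:mixed}

In the mixed problem of~\cite{KKEC}, some demands are \emph{elastic}. If the
demand $e$ chosen for a user is elastic, it may be served at any fraction
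$x_e\in[0,1]$, with load $x_ev_e$ and utility $x_eu_e$. Following~\cite{KKEC},
we replace each elastic demand by finitely many inelastic copies. Equally spaced
fractions are enough.

\begin{corollary}
For constant $m$, the mixed version of $m$-CSP$[0,\frac\pi2]$ has a PTAS.
\end{corollary}

\begin{proof}
Let $\OPT$ denote the mixed optimum. For an elastic demand $e$, let $\lambda_e$
be the largest $\lambda\in[0,1]$ with $\lambda\max\{\sR_e(t),\sI_e(t)\}\le C_t$
for all $t$. Every feasible solution has $x_e\le\lambda_e$. Serving $e$ alone at
fraction $\lambda_e/2$ is feasible, so $\lambda_eu_e\le2\,\OPT$.

Let $p\triangleq\lceil2n/\epsilon\rceil$. In the demand set of its user, replace
$e$ by inelastic copies scaled by $j\lambda_e/p$, for $j=1,\dots,p$. A feasible
schedule of the new instance is a feasible mixed solution of the same utility.
Conversely, round each elastic fraction $x_e$ of a mixed optimum down to a
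multiple of $\lambda_e/p$. No coordinate of the load increases, so we get a
feasible schedule of the new instance, and we lose at most
$n\cdot2\,\OPT/p\le\epsilon\,\OPT$ in utility. Theorem~\ref{thm:ptas}, applied to
the new instance with its at most $pN$ demands, thus gives utility at least
$(1-\epsilon)^2\,\OPT\ge(1-2\epsilon)\,\OPT$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For a constant number of slots and demands in the first quadrant, the PTAS for
complex-demand scheduling rests on two facts: the load has constant dimension,
and lowering it preserves feasibility. Discarding at most $2m$ cheap demands of
an optimum both fixes a grid and pays for rounding to it. The list built by the
dynamic program can be exponential in $m$, so the case in which $m$ is part of
the input calls for other methods.

\end{document}
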